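\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\SW}{\mathit{SW}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Diffusion Auctions with Costly Forwarding and False Names}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the sale of one item in a social network when passing on the auction information is costly. Valuations are i.i.d.\ from a known continuous distribution, and each buyer has a private, one-time forwarding cost of at most $c$. The seller cannot simply reimburse this cost, because buyers can invite fake accounts of their own for free. We propose the referral ladder mechanism (RLM). On every network it is incentive compatible even against false names, individually rational and free of deficit. Suppose that the distribution has a monotone hazard rate and that the network is infinite, has bounded degree and has $h^{D+o(1)}$ buyers within distance $h$ of the seller. For any fixed $\varepsilon>0$, as $c\to0$, RLM collects a fraction $D/(D+1)-\varepsilon$ of the first-best welfare as revenue, without knowing the network. Under superpolynomial growth the fraction is $1-\varepsilon$. The constant $D/(D+1)$ is optimal in the worst case. For exponential valuations and each finite $D\ge1$, there is a tree on which no mechanism attains a larger limiting fraction, in revenue or in welfare, if it is incentive compatible and individually rational on all networks and has no expected deficit.
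\end{abstract}

\section{Introduction}
A diffusion auction asks its bidders to recruit their own competitors. Li, Hao, Zhao and Zhou \cite{li17} showed that this can be done without a deficit: under their information diffusion mechanism (IDM), no buyer loses by bidding truthfully and informing all her neighbors. Later work characterized such mechanisms \cite{li20} and studied their efficiency \cite{takanashi19,zhang26} and their revenue \cite{zhang23,huang25}. These results treat forwarding as free, and they rely on indifferent buyers to forward. On a line, for instance, IDM gives the item to the first buyer whatever she does, so the smallest cost stops the diffusion at its first step. Li et al.\ end their paper by asking about propagation costs and about the effect of the network structure on efficiency and revenue. Costs were later introduced in \cite{li18}, but those are transaction costs, known to the seller and incurred along the path of the final trade. A forwarding cost is private, and it is sunk whether or not it leads to a sale.

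The obstacle is that the seller cannot verify the effort she would like to pay for. If every new account belonged to a new person, she could reimburse each invitation and would face a classical search problem \cite{weitzman79,mcafee88,cremer07}. Online, a buyer can invite false names \cite{yokoo04} and collect the reimbursement. If the reward is paid only upon a purchase, the eventual winner can refer herself and take it as a discount. Chen et al.\ \cite{chen23} gave diffusion auctions that resist false names, but on a tree these pay nothing to anyone who forwards. False names have also been studied in reward schemes without bids \cite{babaioff12,zheng24}. The work closest to ours is by Chen, Wang, Yu and Zhang \cite{chen13}, in the query incentive networks of \cite{kleinberg05}. They concentrate the rewards on the holder of an answer and her direct referrer, and they show that this is optimal on a chain within a class of reward schemes. In their model answers are verifiable and propagation is free. In an auction, a buyer chooses whether to appear as a customer or as a referrer, and the seller may use bids and lotteries to test whether two accounts belong to one person.

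This paper determines how much a seller can obtain when forwarding is costly and names are free. Valuations are i.i.d.\ from a known continuous distribution with finite mean. Incentive compatibility is required on every network, in expectation over the other buyers' valuations. We prove the following.
\begin{itemize}
\item In every incentive compatible and individually rational mechanism, a buyer on an unbranched chain of a tree keeps a rent at least as large as the expected cost of \emph{all} the forwarding further down that chain. Hence no such mechanism informs everybody on every line, however large a deficit it may run.
\item We propose the referral ladder mechanism (RLM), which is deterministic, incentive compatible, individually rational and never runs a deficit. Buyers whose valuations are below their prices strictly gain from forwarding when asked to. For a buyer with zero cost, truthfulness is optimal for every profile of valuations, as in IDM.
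\item For valuations with a monotone hazard rate, on infinite bounded-degree networks with growth exponent $D$, the fraction of the first-best welfare that can be guaranteed without deficit as $c\to0$ has supremum exactly
\[
\frac{D}{D+1}.
\]
This holds for revenue and for welfare. One version of RLM comes within $\varepsilon$ of it for all $D$ at once. The fraction is $1/2$ on a line and $1$ on networks that grow exponentially. For Pareto valuations the worst-case loss is polynomial in $1/c$, and we find its exponent.
\end{itemize}
RLM borrows from \cite{chen13} the idea of rewarding the direct referrer and making deeper positions less attractive. Its rule for passing the item to an invitee is inspired by the resale structure of IDM.

We first define the model. We then prove the lower bound on rents, present RLM and establish its properties. After that we compare the two bounds, and we close with open questions.

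\section{The Model}
A \emph{network} $G$ consists of a seller $s$ and a finite or countably infinite set of buyers. Each agent $i$ has a finite ordered list $r_i$ of neighbors. The relation need not be symmetric, and every buyer is reachable from $s$. Let $n(h)$ be the number of buyers within distance $h$ of $s$. The seller has one item, which she values at zero. The valuations $v_i\ge0$ are independent draws from a continuous distribution $F$ with finite mean. Buyer $i$ also has a private cost $c_i\in[0,c]$, which she pays once if she informs at least one neighbor. The seller knows $F$ and $c>0$. A buyer's utility is her valuation if she obtains the item, minus her total payment, minus any cost she incurs.

The seller deals with \emph{accounts}. Initially her neighbors are informed and own one account each, of depth $1$. She may \emph{call} any account once. Its owner responds by opening a finite ordered list of child accounts, one level deeper. Each of them is either given to an uninformed neighbor, who becomes informed, or kept by the owner as a \emph{false name} at no cost. The seller cannot tell the two kinds apart. A buyer knows which of her neighbors are uninformed. As in \cite{chen23}, she controls the invitations she sends but not the one she receives, and distinct buyers do not collude.

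\begin{defn}
A \emph{mechanism} consists of a protocol and a recommended strategy, both possibly randomized. The \emph{protocol} sees only the ordered tree of accounts and the messages it exchanges with them. It makes calls, stops, allocates the item to at most one account and assigns a payment of either sign to each account. The \emph{recommended strategy} is common to all buyers. It determines a buyer's moves from her valuation, her cost, the messages and calls her accounts have received, and her number of uninformed neighbors.
\end{defn}

We assume that under recommended play the number of accounts and the sum of absolute payments have finite expectations on every network. The definition covers indirect mechanisms, and also mechanisms that recommend the use of false names.

\begin{defn}
A mechanism is \emph{incentive compatible} (IC) if for every network, all costs, every buyer $i$ and every $v_i$, the recommended strategy maximizes $i$'s expected utility when the others follow it. It is \emph{individually rational} (IR) if the recommended strategy always gives her a non-negative expected utility. Expectations are over the other valuations and any random choices.
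\end{defn}

A deviation may combine false bids, withheld invitations and any number of false names. It may be adaptive, and it may be tailored to the network and the costs. The next two properties correspond to those required in \cite{li17,chen23}. Our mechanism has them, but our impossibility results do not assume them.

\begin{defn}
A mechanism is \emph{ex post IC at zero cost} if, whenever $c_i=0$, the recommended strategy is optimal for $i$ for every realization of the other valuations. It is \emph{weakly budget balanced} if the sum of payments is non-negative in every outcome.
\end{defn}

Under recommended play, let $N$ be the number of informed buyers, $V$ the expected valuation of the winner (zero if there is none), $U$ the sum of the buyers' expected utilities and $\Rev$ the expected revenue. The social welfare $\SW$ is $V$ minus the expected total cost, so
\begin{equation}\label{eq:account}
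\Rev+U=\SW\le V.
\end{equation}
Write $x^+=\max\{x,0\}$ and $S(z)=\E[(v_i-z)^+]$. The winner's valuation is at most $z$ plus the sum of $(v_j-z)^+$ over the informed buyers $j$. Whether $j$ is informed does not depend on $v_j$. Therefore
\begin{equation}\label{eq:value}
V\le z+S(z)\,\E[N]\qquad\text{for all }z\ge0.
\end{equation}

\begin{defn}
An infinite network has \emph{growth exponent} $D\in[1,\infty]$ if $\ln n(h)/\ln h\to D$ as $h\to\infty$.
\end{defn}

A line has exponent $1$, a $d$-dimensional lattice has exponent $d$, and a network that grows exponentially has exponent $\infty$. We read $D/(D+1)$ as $1$ when $D=\infty$.

\section{Rents in Social Networks}
In this section we show that diffusion is much more expensive than the forwarding costs themselves. Fix an IC and IR mechanism and let all costs equal $c$. All networks in this section are trees rooted at $s$. Let $u_i(G)$ be the expected utility of buyer $i$ in $G$, averaged over her own valuation as well.

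To \emph{split} a buyer $i$ is to insert a new buyer $i'$ who becomes the only child of $i$ and inherits the former children of $i$. One person can play both roles in the split network, and she saves one forwarding cost by doing so.

\begin{lemma}\label{lem:split}
If $G'$ is obtained from $G$ by splitting $i$, then
\[
2u_i(G)\ \ge\ u_i(G')+u_{i'}(G')+c\Pr[\,i'\text{ is informed in }G'\,].
\]
\end{lemma}
\begin{proof}
Let $w(v)\ge0$ be the expected utility of $i$ in $G$ when her valuation is $v$. Given $x$ and $y$, consider the following deviation for $i$ in $G$ when her valuation is $\max\{x,y\}$. She runs the recommended strategy as if she had valuation $x$ and one uninformed neighbor. If that strategy informs the neighbor, she opens a false name instead. From this false name she runs a second copy of the recommended strategy, with valuation $y$ and her real children as neighbors.

The seller and all other buyers see what they would see in $G'$ with $v_i=x$ and $v_{i'}=y$. The deviating buyer makes the payments of both $i$ and $i'$. She obtains the item whenever one of them would, and she values it at least as much. She bears the cost of $i'$ but not the cost of $i$, which in $G'$ is incurred exactly when $i'$ is informed. By IC, $w(\max\{x,y\})$ is at least the right-hand side of the lemma conditioned on $v_i=x$ and $v_{i'}=y$. By IR, $w(\max\{x,y\})\le w(x)+w(y)$. Averaging over independent $x,y\sim F$ gives the claim.
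\end{proof}

The factor $2$ appears to make Lemma~\ref{lem:split} too weak to iterate. It is offset by the two utilities on the right-hand side.

A \emph{chain} is a sequence of buyers $j_1,\dots,j_L$ in which each $j_{k+1}$ is the only child of $j_k$. For $\ell\ge L$, let $G_\ell$ be the tree in which this chain is lengthened to $\ell$ buyers, the last of whom has the children of $j_L$. Let $P_m$ be the probability that the $m$th buyer of the chain is informed in $G_\ell$. This probability is the same for all $\ell\ge\max\{m,L\}$. Indeed, until that buyer is informed, every informed member of the chain has exactly one child, so the runs coincide.

\begin{theorem}\label{thm:rent}
In an IC and IR mechanism, every chain $j_1,\dots,j_L$ of a tree $G$ satisfies
\[
u_{j_k}(G)\ \ge\ c\sum_{m>k}P_m\qquad(1\le k\le L).
\]
\end{theorem}
\begin{proof}
Let $u(k,\ell)$ be the expected utility of the $k$th buyer of the chain in $G_\ell$. Splitting her produces $G_{\ell+1}$, so Lemma~\ref{lem:split} gives
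\[
2u(k,\ell)\ge u(k,\ell+1)+u(k+1,\ell+1)+cP_{k+1}
\]
for all $k\ge1$ and $\ell\ge\max\{k,L\}$. Let $\mu_k$ be the infimum of $u(k,\ell)$ over these $\ell$. It is finite, and it is non-negative by IR. Taking the infimum gives $2\mu_k\ge\mu_k+\mu_{k+1}+cP_{k+1}$, that is, $\mu_k\ge\mu_{k+1}+cP_{k+1}$. Hence $u(k,L)\ge\mu_k\ge c\sum_{m>k}P_m$.
\end{proof}

When forwarding is free, both IDM and the VCG mechanism of \cite{li17} inform the whole network. With a positive cost and free names, no subsidy can achieve this.

\begin{corollary}
In any IC and IR mechanism, the probability that the last buyer of a line of $m$ buyers is informed tends to zero as $m\to\infty$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:rent} to the network with one buyer. Her expected utility is finite, so $\sum_mP_m<\infty$.
\end{proof}

We next construct, for each finite $D\ge1$, a tree $\mathcal{T}_D$ made of long chains. The tree $\mathcal{T}_1$ is the infinite line with the seller at its end. For $D>1$, put $\lambda=2^{1/(D-1)}$. One chain of generation $0$ is attached to the seller. A chain of generation $t$ has $\lceil\lambda^t\rceil$ buyers, and its last buyer has two children, each of whom starts a chain of generation $t+1$. Generations $0,\dots,t$ reach depth $\Theta(\lambda^t)$ and contain $\Theta((2\lambda)^t)=\Theta(\lambda^{tD})$ buyers. Thus $n(h)=\Theta(h^D)$, and all degrees are at most three.

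\begin{theorem}\label{thm:audience}
On $\mathcal{T}_D$, every IC and IR mechanism satisfies
\[
\E[N]\ \le\ 9^D\,(1+U/c)^{D/(D+1)}.
\]
\end{theorem}
\begin{proof}
Let $\mathrm{pos}(j)$ be the number of buyers who precede $j$ in her chain. Sum Theorem~\ref{thm:rent} over the members of every chain (for $D=1$, over longer and longer initial segments). This gives
\begin{equation}\label{eq:pos}
U\ \ge\ c\,\E\Big[\sum_{j\text{ informed}}\mathrm{pos}(j)\Big].
\end{equation}
We claim that for every integer $H\ge1$ and every finite run,
\begin{equation}\label{eq:count}
\sum_{j\text{ informed}}\big(H-\mathrm{pos}(j)\big)\ \le\ 4^DH^{D+1}.
\end{equation}
Any chain contributes at most $H(H+1)/2\le H^2$ to the sum, which settles $D=1$. For $D>1$, call a chain \emph{long} if its generation is at least $t_0=\lceil\log_\lambda(4H)\rceil$. A fully informed long chain has length $L\ge4H$ and contributes $-L(L-1-2H)/2\le-2H^2$. Suppose there are $f$ such chains. A chain of generation above $t_0$ is entered only if its parent chain is long and fully informed. So at most $2^{t_0+1}+2f$ chains are entered, and the sum is at most
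\[
(2^{t_0+1}+2f)H^2-2fH^2\ \le\ 4(4H)^{D-1}H^2.
\]
This proves (\ref{eq:count}).

By (\ref{eq:pos}) and (\ref{eq:count}), $\E[N]\le(4H)^D+U/(cH)$. Put $x=(1+U/c)^{1/(D+1)}$ and $H=\lceil x\rceil\le2x$. Then $\E[N]\le(8^D+1)x^D\le9^Dx^D$.
\end{proof}

Informing $n$ buyers of $\mathcal{T}_D$ takes an effort of at most $cn$, but it requires rents of order $cn^{1+1/D}$. The next section gives a mechanism whose overhead has this order.

\section{Referral Ladder Mechanism}
Our mechanism rewards only the parent of the winner. It raises the price by at least the reward from each depth to the next, so that self-referral brings no discount.

\begin{defn}
A \emph{ladder} consists of prices $p_1,p_2,\dots$ and fees $\delta_1\ge\delta_2\ge\dots>0$ such that $F(p_1)>0$ and $p_{h+1}\ge p_h+\delta_h$ for all $h$. The prices $p_1,p_2$ are fixed in advance. The values $\delta_h$ and $p_{h+2}$ may depend on the numbers of accounts at depths $1,\dots,h$, provided that the inequalities always hold.
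\end{defn}

An account $a$ of depth $h$ with bid $b_a$ is \emph{low} if $b_a<p_h$, \emph{medium} if $p_h\le b_a<p_{h+1}$, and \emph{high} if $b_a\ge p_{h+1}$. Let $\theta_a=F(p_h)/F(p_{h+1})$. This is the probability that a truthful bid at depth $h$ is low given that it is not high. A \emph{family} is the set of children of one account, or the set of accounts of depth $1$. Families are ordered by the time at which they are opened. Ties between bids favor the earlier account.

\begin{defn}[\textbf{Referral Ladder Mechanism} (RLM)]
Fix a ladder.

\emph{Diffusion policy.} Every account submits a sealed bid when it is opened and joins a first-in-first-out queue. For the account $a$ at the head of the queue, of depth $h$, define
\[
\rho_a=\delta_h\prod_{a'\text{ already called}}\theta_{a'},
\qquad
\gamma_a=\prod_{a'\text{ behind }a\text{ in the queue}}\theta_{a'}.
\]
The seller removes $a$ from the queue and calls it if
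\begin{enumerate}
\item[(i)] no account is high, and every account already called is low; and
\item[(ii)] $\gamma_a\rho_a\,(1-F(p_{h+2}))>c$.
\end{enumerate}
The call discloses only $p_h$, $p_{h+2}$, $\rho_a$ and $\gamma_a$. The diffusion stops when a condition fails or the queue is empty.

\emph{Allocation and payment policy.} If all accounts are low, the item is not sold. Otherwise let $a$, of depth $h$, be the highest bidder of the earliest family that contains a non-low account. We say that $a$ \emph{passes} if $a$ was called, all other accounts opened before that call are low, $b_a<p_h+\rho_a$, and some child of $a$ is high.
\begin{itemize}
\item If $a$ does not pass, the item is sold by a second price auction in the family of $a$, with reserve $p_h$.
\item If $a$ passes, it is sold by a second price auction among the children of $a$, with reserve $p_{h+2}$.
\end{itemize}
If the winning account is high and has a parent account $a'$, then $a'$ receives the \emph{reward} $\rho_{a'}$. There are no other transfers.

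\emph{Recommended strategy.} Bid $v_i$ and use no false names. When called at an account $a$ of depth $h$, with $m$ uninformed neighbors, inform all of them if
\begin{equation}\label{eq:gain}
g_i:=\gamma_a\big(1-F(p_{h+2})^m\big)\big(\rho_a-(v_i-p_h)^+\big)^+-c_i\ \ge\ 0,
\end{equation}
and inform nobody otherwise.
\end{defn}

The passing rule is needed because a medium buyer may prefer the reward to the item. RLM gives her the better of the two. To learn whether a reward is available to her, it continues the diffusion until her turn. Consequently a called buyer may be working in vain, since a medium bid may be waiting behind her. The factor $\gamma_a$ is the probability that none is. She could find out by postponing her invitations through a false name, and the product in $\rho_a$ lowers later rewards enough to make this unprofitable. By (ii), a called low buyer with $m\ge1$ has $g_i>0$, so she strictly prefers forwarding to staying silent.

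For a running example, let $F$ be uniform on $[0,1]$, let all costs be $0.001$, and take $p_h=0.5+0.1h$ and $\delta_h=0.1$. Consider the line $s,A,B,C$ with valuations $0.3$, $0.75$ and $0.95$. Buyer $A$ is low and informs $B$. Buyer $B$ is medium, with $\gamma_B=1$ and $\rho_B=0.1\cdot6/7\approx0.086$. Since $0.1(\rho_B-0.05)>0.001$, she informs $C$, who is high. Then $B$ passes, $C$ wins at price $0.9$, and $B$ receives $\rho_B$. Had $C$'s valuation been $0.85$, $B$ would have won at price $0.7$.

To analyze incentives, fix a buyer $i$ and let the others follow the recommended strategy. Suppose that $i$ is informed, and let $a$ be her first account and $h$ its depth. These do not depend on her strategy. Until $a$ is called, the run is the same for all non-high bids of $a$. We classify the profiles of the other valuations into two kinds:
\begin{enumerate}
\item \emph{Open profiles}: with a non-high bid, $a$ is called and all other accounts opened before the call are low.
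\item \emph{Closed profiles}: all the others.
\end{enumerate}
The numbers $p_{h+2}$, $\rho_a$ and $\gamma_a$ refer to this common run, and $i$ cannot influence them. By \emph{gross utility} we mean utility before the forwarding cost.

\begin{lemma}\label{lem:closed}
In a closed profile, $i$'s gross utility depends only on the bid $b_a$. Bidding $v_i$ maximizes it and makes it non-negative.
\end{lemma}
\begin{proof}
By the definition of a closed profile, $a$ cannot pass. Moreover, no descendant of $a$ wins. Indeed, if $a$ is called, then another non-low account was opened before the call. So the earliest family with a non-low account was also opened before the call. The winner belongs to that family or is a child of one of its members other than $a$. Thus $i$ receives no reward, and she can win only through $a$.

Let $b^*$ be the highest bid of the siblings of $a$, or zero if there are none. If all earlier families are low, then $a$ wins exactly when it is non-low and first in the bid ranking of its family, and it pays $\max\{p_h,b^*\}$. If an earlier family is not low, then $a$ can win only if its parent passes. All conditions for this, except the presence of a high child, are settled before $a$ bids. If they fail, $a$ cannot win. If they hold, $a$ wins exactly when it is high and first in the bid ranking of its family, and it pays $\max\{p_{h+1},b^*\}$. Whenever $i$ can win, she therefore faces a threshold that she cannot influence and pays that threshold upon winning. The claim follows.
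\end{proof}

\begin{lemma}\label{lem:open}
In an open profile, let $y=(v_i-p_h)^+$. Call a neighbor of $i$ \emph{good} if she is uninformed when $a$ is called and her valuation is at least $p_{h+2}$.
\begin{enumerate}
\item[(a)] Under any strategy, $i$'s gross utility is at most $y$, unless the winner is a good neighbor informed by $i$. In that case it is at most $\rho_a$, and it is at most $\gamma_a\rho_a$ if the neighbor was informed through a false name.
\item[(b)] Suppose $i$ bids $v_i$ and uses no false names. If she informs nobody, her gross utility is $y$. If she informs all uninformed neighbors when called, it is $\max\{y,\rho_a\}$ when a good neighbor exists and $y$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Without a sale, the gross utility is zero. Otherwise there are three cases.

Case 1. The account $a$ wins. It pays at least $p_h$, and any reward goes to another buyer.

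Case 2. A false name of $i$ wins at depth $h'>h$. It pays at least $p_{h'}$ and its parent receives at most $\delta_{h'-1}$. The net payment is at least $p_{h'-1}\ge p_h$.

Case 3. Another buyer wins. Then $i$ receives something only if the winner is a high child of one of her accounts $a'$. Such a winner is a good neighbor, and $i$ receives $\rho_{a'}$. If $a'\ne a$, then $a'$ was called after all accounts that were behind $a$ in the queue. Since the fees do not increase, $\rho_{a'}\le\gamma_a\rho_a$.

(b) If $a$ is high, it wins at price $p_h$, and $y\ge\delta_h\ge\rho_a$. If $a$ is medium, it wins at price $p_h$ unless it passes. It passes exactly when $y<\rho_a$ and it has a high child, and then it receives $\rho_a$. If $a$ is low, then $y=0$, and $i$ receives nothing unless $a$ has a high child. In that case the children of $a$ form the earliest family with a non-low account. Their highest bidder is high, is never called and wins, so $a$ receives $\rho_a$.
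\end{proof}

These two lemmas yield the incentive properties of RLM.

\begin{theorem}\label{thm:ic}
For every ladder, RLM is IC, IR, ex post IC at zero cost and weakly budget balanced.
\end{theorem}
\begin{proof}
A call at depth $h$ requires $\delta_h>c$, hence $p_{h+1}\ge hc$. It also requires $\delta_1(1-F(p_{h+2}))>c$. So the depth is bounded and RLM stops. Under recommended play the number of accounts is bounded on each network, and the payments are integrable because $F$ has finite mean. A sale at depth $1$ yields at least $p_1>0$, and a sale at depth $h\ge2$ yields at least $p_h-\delta_{h-1}\ge p_{h-1}$. Hence RLM is weakly budget balanced.

If $c_i=0$, rule (\ref{eq:gain}) always tells $i$ to forward. Lemmas~\ref{lem:closed} and~\ref{lem:open} then show that the recommended strategy is optimal in every profile.

Now fix the network, arbitrary costs and $v_i$. The diffusion continues after a call only if the called account is low, and a called low buyer informs all her uninformed neighbors. So, up to the call of $a$, the run follows one fixed breadth-first search, and the valuations only determine when it stops. In particular, $h$, $\rho=\rho_a$, $\gamma=\gamma_a$ and the number $m$ of uninformed neighbors at the call are constants. It suffices to consider pure strategies of $i$. Such a strategy has a fixed bid $b_a$ and a fixed response to the call of $a$.

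Let $\mathcal{C}$ be the event that $a$ is called when its bid is not high. If $\Pr[\mathcal{C}]=0$, Lemma~\ref{lem:closed} completes the proof. Otherwise $\mathcal{C}$ is the event that the accounts before $a$ in the search are low and that those behind $a$ in the queue are not high. By independence, the profile is open with probability $\gamma\Pr[\mathcal{C}]$. Given an open profile, a good neighbor exists with probability $\pi=1-F(p_{h+2})^m$. Note that $g_i=\gamma\pi(\rho-y)^+-c_i$.

Let $B$ be the expected utility of bidding $v_i$ and opening no accounts. By the two lemmas, $B\ge0$ and the recommended strategy earns $B+\Pr[\mathcal{C}]\,g_i^+$. This proves IR. We compare it with an arbitrary deviation.

Case 1. The deviation informs a neighbor when $a$ is called. Its expected cost is $c_i\Pr[\mathcal{C}]$. By the two lemmas, its expected gross utility is at most $B+\gamma\Pr[\mathcal{C}]\,\pi(\rho-y)^+$. So it earns at most $B+\Pr[\mathcal{C}]\,g_i$.

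Case 2. The deviation informs no neighbor through $a$. Let $\mathcal{D}\subseteq\mathcal{C}$ be the event that it informs a neighbor through a false name. Condition on the whole history just before it first does so. At most $m$ neighbors are still uninformed, and their valuations are independent draws from $F$. So one of them is good with probability at most $\pi$. By Lemmas~\ref{lem:closed} and~\ref{lem:open}(a), the deviation earns at most
\[
B+\Pr[\mathcal{D}]\big(\pi(\gamma\rho-y)^+-c_i\big)\ \le\ B+\Pr[\mathcal{D}]\,g_i,
\]
where we used $(\gamma\rho-y)^+\le\gamma(\rho-y)^+$.

Both bounds are at most $B+\Pr[\mathcal{C}]\,g_i^+$, so RLM is IC.
\end{proof}

We turn to the revenue. For a given network, we evaluate the ladder at the true numbers of buyers at each distance.

\begin{theorem}\label{thm:sale}
Consider any network and any costs in $[0,c]$. Let $H\ge1$ be an integer with $q=1-F(p_{H+1})>0$. Then RLM fails to sell with probability at most
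\[
\max\Big\{e^{-q\,n(H)},\ \frac{c}{q\,\delta_H}\Big\}.
\]
Every sale yields revenue at least $p_1$, and a sale at depth $h\ge2$ yields at least $p_{h-1}$.
\end{theorem}
\begin{proof}
The second statement was shown in the previous proof. Let $A$ be the set of accounts opened in the run in which all bids are low. This run is a breadth-first search, so the depth $h(a)$ of each account is its owner's distance from $s$. There is no sale exactly when all of $A$ are low, which has probability $\prod_{a\in A}F(p_{h(a)})$.

If $A$ covers all buyers within distance $H$, this product is at most $(1-q)^{n(H)}$. Otherwise condition (ii) failed at an account $a$ of depth $h<H$. Since $F(p_{h(a')})\le\theta_{a'}$ for every $a'$, the product is at most
\[
\prod_{a'\in A\setminus\{a\}}\theta_{a'}
=\frac{\gamma_a\rho_a}{\delta_h}
\le\frac{c}{\delta_h(1-F(p_{h+2}))}
\le\frac{c}{q\,\delta_H}.\qedhere
\]
\end{proof}

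In particular, take the constant fee $\delta$ and the prices $p_h=\tau-(H+1-h)\delta$, where $F(\tau-H\delta)>0$ and $q=1-F(\tau)>0$. On every finite or infinite network,
\begin{equation}\label{eq:uniform}
\Rev\ \ge\ (\tau-H\delta)\Big(1-\max\Big\{e^{-q\,n(H)},\frac{c}{q\delta}\Big\}\Big).
\end{equation}
To address $n$ buyers within distance $H$, the seller can choose $q$ of order $1/n$ and $\delta$ of order $cn$. The overhead $H\delta$ is then of order $cnH$. When $H$ is of order $n^{1/D}$, this matches the rents in Theorem~\ref{thm:audience}.

\section{Revenue and Network Growth}
We now compare RLM with the first best. In this section all costs equal $c$, and $T=\ln(1/c)$. Limits are taken as $c\to0$, with $F$ and the network fixed. The \emph{first-best welfare} $\OPT$ is the supremum of $\SW$ for a planner who knows the network, sees each valuation as soon as its owner is informed, and dictates all moves, subject to $\E[N]<\infty$. The following estimate is the usual reservation value argument \cite{weitzman79}.

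\begin{lemma}\label{lem:opt}
Let the network be infinite with degrees at most $\Delta$, and let $z\ge0$. If $S(z)\le c/\Delta$, then $\OPT\le z+c$. If $S(z)=c$, then $\OPT\ge z$.
\end{lemma}
\begin{proof}
If $M$ buyers forward, then $N\le\Delta(1+M)$. Inequality (\ref{eq:value}) holds for the planner as well, so $S(z)\le c/\Delta$ gives $V-c\,\E[M]\le z+c$. For the second claim, let the planner examine buyers one by one until a valuation exceeds $z$. She examines $1/(1-F(z))$ buyers in expectation, at a cost of at most $c$ each. The winner's expected valuation is $z+c/(1-F(z))$.
\end{proof}

Recall that $F$ has a \emph{monotone hazard rate} if $-\ln(1-F)$ is convex. Uniform and exponential distributions are examples. In the next theorem the ladder estimates the growth exponent from the first few levels. Buyers can distort this estimate, but by Theorem~\ref{thm:ic} they do not gain from doing so.

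\begin{theorem}\label{thm:main}
Let $F$ have a monotone hazard rate and let $0<\varepsilon<1/4$. For each sufficiently small $c$ there is a ladder, depending only on $F$, $\varepsilon$ and $c$, such that on every infinite bounded-degree network with a growth exponent $D\in[1,\infty]$, RLM satisfies
\[
\SW\ \ge\ \Rev\ \ge\ \Big(\frac{D}{D+1}-\varepsilon-o(1)\Big)\OPT.
\]
\end{theorem}
\begin{proof}
The first inequality follows from (\ref{eq:account}) and IR. Let $\Delta\ge2$ bound the degrees. For $t>0$ define $Q(t)$ by $1-F(Q(t))=e^{-t}$. The function $Q$ is positive, strictly increasing and concave, so $Q(t)/t$ is non-increasing. For $t\ge1$,
\[
S(Q(t))=\int_t^\infty\big(Q(x)-Q(t)\big)e^{-x}\,dx\le\frac{Q(t)}{t}e^{-t}\le Q(1)e^{-t}.
\]
Lemma~\ref{lem:opt} therefore gives
\begin{equation}\label{eq:opt}
\OPT\le Q(T+O(1))+c\le(1+o(1))\,Q(T).
\end{equation}

We now define the ladder. Put
\[
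p_1=Q(T/4)-2/T,\qquad \beta=1-F(p_1),\qquad k=\lfloor\ln\ln(1/\beta)\rfloor.
\]
For each fixed $t$ we eventually have $p_1\ge Q(t)$, so $\beta\to0$ and $k\to\infty$. Also $\beta\ge c^{1/4}$, so $k\le\ln T$. Let $\hat n$ be the number of accounts of depth at most $k$, and put
\[
\alpha=\max\Big\{\frac12,\ \frac{\ln\hat n}{\ln\hat n+\ln k}\Big\}-\varepsilon,
\qquad \delta=Tc^{1-\alpha}.
\]
Then $1/4\le\alpha\le1-\varepsilon$. Define
\[
(p_h,\delta_h)=
\begin{cases}
\big(p_1+(h-1)T^{-2},\ T^{-2}\big)&\text{if }h\le k+1,\\
\big(Q(\alpha T)-1/T+h\delta,\ \delta\big)&\text{if }h\ge k+2.
\end{cases}
\]
For small $c$ this is a ladder, whatever the value of $\hat n$. Indeed, $\delta\le Tc^{\varepsilon}\le T^{-2}$, and $p_{k+1}+T^{-2}\le Q(T/4)-1/T\le p_{k+2}$. Only the terms with $h\ge k+2$ depend on $\hat n$, as permitted.

On the given network $\hat n=n(k)$, so $\alpha\to D/(D+1)-\varepsilon$. Apply Theorem~\ref{thm:sale} with
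\[
H=\lfloor1/(T\delta)\rfloor-1=c^{-(1-\alpha)+o(1)},
\]
which exceeds $k+1$ for small $c$. We have $p_{H+1}\le Q(\alpha T)$, so $q\ge c^\alpha$ and $c/(q\delta_H)\le1/T$. If $D$ is finite, then
\[
q\,n(H)\ge c^{\,\alpha-(1-\alpha)D+o(1)}=c^{-\varepsilon(D+1)+o(1)}\to\infty.
\]
If $D=\infty$, then eventually $n(H)\ge H^{2/\varepsilon}\ge c^{-2+o(1)}$, and again $q\,n(H)\to\infty$. Thus the item is sold with probability $1-o(1)$.

The probability that some buyer within distance $k+2$ has valuation at least $p_1$ is at most
\[
\Delta^{k+3}\beta\le\Delta^3\big(\ln(1/\beta)\big)^{\ln\Delta}\beta\to0.
\]
So with probability $1-o(1)$ there is a sale at depth at least $k+3$. Such a sale yields at least $p_{k+2}\ge Q(\alpha T)-1/T\ge\alpha Q(T)-1/T$, and the revenue is never negative. Together with (\ref{eq:opt}), this proves the theorem.
\end{proof}

The constant $D/(D+1)$ cannot be improved, even by a mechanism designed for one particular tree, as long as it remains IC and IR on all networks.

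\begin{theorem}\label{thm:tight}
Let $F(x)=1-e^{-x}$ and $1\le D<\infty$. On $\mathcal{T}_D$, every IC and IR mechanism with $\Rev\ge0$ satisfies
\[
\Rev\ \le\ \SW\ \le\ \Big(\frac{D}{D+1}+O\Big(\frac{\ln T}{T}\Big)\Big)\OPT,
\]
where the implied constant depends only on $D$.
\end{theorem}
\begin{proof}
Here $S(z)=e^{-z}$, so $\OPT\ge T$ by Lemma~\ref{lem:opt}. Taking $z=\ln\E[N]$ in (\ref{eq:value}) gives $V\le1+\ln\E[N]<\infty$. Since $\Rev\ge0$, (\ref{eq:account}) gives $U\le V$. For $c\le1$, Theorem~\ref{thm:audience} now yields
\[
V\ \le\ 1+D\ln9+\frac{D}{D+1}\big(T+\ln(1+V)\big).
\]
As $\ln(1+V)\le1+V/2$, this implies $V=O(T)$. Substituting back gives $V\le\frac{D}{D+1}T+O(\ln T)$. Finally, $\Rev\le\SW\le V$.
\end{proof}

This loss is caused by false names. If accounts could be verified, the seller could post the price $T$ and reimburse each buyer who declines and forwards. Fewer than $1/c$ buyers would decline in expectation, so she would earn at least $T-1$.

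With heavy tails, the worst-case loss is no longer a constant factor. RLM still attains the optimal order.

\begin{prop}\label{prop:pareto}
Let $F(x)=1-x^{-\xi}$ for $x\ge1$, where $\xi>1$. Let $1\le D<\infty$ and $\sigma=D/(\xi(D+1)-D)$. With a ladder depending on $\xi$, $D$ and $c$, RLM has $\Rev=\Omega(c^{-\sigma})$ on every network with $n(h)=\Omega(h^D)$. On $\mathcal{T}_D$, every IC and IR mechanism with $\Rev\ge0$ has $\Rev\le\SW=O(c^{-\sigma})$, whereas $\OPT=\Theta(c^{-1/(\xi-1)})$.
\end{prop}
\begin{proof}
In (\ref{eq:uniform}) take $H=\lfloor(4c)^{-\xi\sigma/D}\rfloor$, $\tau=H^{D/\xi}$ and $\delta=2cH^D$. Then $q=H^{-D}$, $c/(q\delta)=1/2$, $q\,n(H)=\Omega(1)$ and $H\delta\le\tau/2$. Hence $\Rev=\Omega(\tau)=\Omega(c^{-\sigma})$.

For $z\ge1$ we have $S(z)=z^{1-\xi}/(\xi-1)$, so Lemma~\ref{lem:opt} gives the order of $\OPT$. Taking $z=\E[N]^{1/\xi}$ in (\ref{eq:value}) gives $V^\xi=O(\E[N])$. If $V\ge c$, then Theorem~\ref{thm:audience} and $U\le V$ give $V^\xi=O\big((V/c)^{D/(D+1)}\big)$, that is, $V=O(c^{-\sigma})$. If $V<c$, this bound is immediate.
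\end{proof}

For example, on a line with $\xi=2$, the first-best welfare is of order $1/c$, while the optimal revenue is of order $c^{-1/3}$.

\section{Conclusions and Future Work}
We studied single-item diffusion auctions in which forwarding has a sunk cost and accounts cannot be verified. In this setting rents accumulate along chains, and full diffusion is impossible. RLM finances a limited diffusion from the sale itself. For i.i.d.\ valuations with a monotone hazard rate and small costs, it approaches the fraction $D/(D+1)$ of the first best on bounded-degree networks with growth exponent $D$, and this fraction is optimal in the worst case.

Several questions remain. Particular networks with exponent $D$ may admit a larger fraction, and we do not know the optimum for each network. For $D>1$ our impossibility uses incentive compatibility on trees with lengthened chains, so a common prior over networks might allow more. Unlike IDM, RLM needs the distribution $F$ and may leave the item unsold, and a prior-independent version would be valuable. It would also be interesting to treat costs that are paid per invitation, and collusion between distinct buyers.

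\end{document}
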